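\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ot}{\widetilde O}
\newcommand{\be}{\mathbf e}

\title{Top-$K$ Mixture-of-Experts Networks Reach Their\\ Mean-Field Limit at Rate $P^{-1/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameter transfer for Mixture-of-Experts (MoE) networks is justified by a mean-field limit of training, in which the width $N$, expert count $E$, expert size $M$ and depth $L$ all diverge. Jiang, Bordelon, Pehlevan and Hanin derived this limit formally and predicted an output error of order $N^{-1/2}+E^{-1/2}+M^{-1}+L^{-1}+N/(EML)$, which is $P^{-1/6}$ for the best shape with $P$ parameters. We prove convergence to the limit for any fixed number of SGD steps, with hard top-$K$ routing, trained routers and load-balancing biases. Under noisy top-$K$ gating of any fixed amplitude, or under soft routing, we improve $E^{-1/2}$ to $E^{-1}$. Up to logarithms this gives the rate $P^{-1/5}$, and we show that the exponent is optimal. For noiseless hard routing we prove a weaker bound, and show by an example that the predicted term $M^{-1}$ must in general be replaced by $M^{-1/2}$. In that case the rate $E^{-1}$ is still attained by stratifying the initial biases.
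\end{abstract}

\section{Introduction}

Hyperparameters tuned on a small network are useful for a large one when both networks train like a common infinite model. The distance to that model therefore controls how small a proxy can be, and how its parameters should be divided among the scaling dimensions.

For residual networks with MoE layers, Jiang, Bordelon, Pehlevan and Hanin \cite{JBPH} proposed a parameterization and computed its limit by dynamical mean-field theory (DMFT). Let $N$ be the width, $L$ the depth, $E$ the number of experts per layer and $M$ the size of an expert (their $N_e$). Put
\[
P=NEML,\qquad \alpha=\frac{N}{EML}.
\]
At a fixed active fraction $\kappa=K/E$, their analysis concludes with the estimate
\begin{equation}\label{eq:old}
|f-f^\infty|=O\Big(\frac1{\sqrt N}+\frac1{\sqrt E}+\frac1M+\frac1L+\alpha\Big),
\end{equation}
which is $O(P^{-1/6})$ for the best shape. The derivation is a formal one. It is written for gradient flow, with a remark that it extends to discrete-time SGD. We work with SGD, and obtain the following.

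\medskip\noindent\textbf{A proof of the limit.}\quad
We prove that the finite network converges to the DMFT limit jointly in all four dimensions, at an explicit rate (Theorem~\ref{thm:main}(a)). Routing is the exact top-$K$ rule, every parameter group may be trained, and no gradient is clipped.

\medskip\noindent\textbf{A faster rate.}\quad
With noisy top-$K$ gating, or with soft routing, the term $E^{-1/2}$ in \eqref{eq:old} improves to $E^{-1}$, up to logarithms (Theorem~\ref{thm:main}(b)). The shape $E\asymp M\asymp L\asymp\sqrt N$ then has error $P^{-1/5}$. For noiseless routing, $E^{-1}$ is obtained by changing only the way the initial biases are sampled (Theorem~\ref{thm:main}(c)).

\medskip\noindent\textbf{Lower bounds.}\quad
No shape beats $P^{-1/5}$ in general. Moreover \eqref{eq:old} can fail for SGD with noiseless hard routing: we give an example where it predicts $1/M$ and the error is at least of order $M^{-1/2}$ (Theorem~\ref{thm:lower}).

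\section{Related backgrounds}

\noindent\textbf{Mixture of Experts.}\quad
Noisy top-$K$ gating was introduced in \cite{Shazeer}, and load balancing through biases in \cite{Wang}. The three-level mean-field hierarchy, and the description of top-$K$ by a quantile threshold, are from \cite{JBPH}. Further DMFT limits for MoE are derived in \cite{Vankadara}. Propagation of chaos for a single mixture with many experts is studied in \cite{Hernandez}. Chaintron, Chizat and Maass \cite[Section 4]{CCM2} formulate a nested Mean ODE for deep MoE networks and state convergence as an informal claim. We know of no earlier proof of the joint limit.

\medskip\noindent\textbf{Dense residual networks.}\quad
For $E=1$, the rate $N^{-1/2}+L^{-1}+\sqrt\alpha$ was proved in \cite{Chizat,CCM1}, and under weaker assumptions in \cite{CCM2}. It was conjectured in \cite{CCM1} that $\sqrt\alpha$ becomes $\alpha$ for outputs, which gives $P^{-1/5}$. Gibson and Reisinger \cite{GR} proved the depth and hidden-width part of this conjecture, for clipped gradient descent and $N=O(M)$. That the term $\alpha$ is needed for dense networks is noted in \cite{CCM2}. These theorems concern smooth blocks of independently initialized neurons with no shared gate. In an MoE layer, the neurons of an expert share a trained gate, the experts compete through a ranking, and the forward map is discontinuous.

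\medskip\noindent\textbf{Borrowed ideas.}\quad
From \cite{CCM2} we take the reduction of the limit to the span of the embeddings, and its translation into DMFT by Gaussian integration by parts. Grouping layers to allow $N\gg M$ also appears there. The principle that the output error is the square of the hidden-state error is from \cite{CCM1,GR}. Coupling to independent copies driven by the limit is classical \cite{Sznitman}, as is the multiscale approximation of a path of finite $2$-variation. What we add is the analysis of routing and of the finite-$E$ and finite-$M$ biases, together with a stability argument in $2$-variation that tolerates an arbitrary small set of misrouted experts.

\section{Scaling setup for MoE models}

\subsection{Model setup}

We use the attention-free model of the DMFT appendix of \cite{JBPH}, dividing its residual-stream vectors, readout and routers by $\sqrt N$. As there, $\{\cdot\}$ is the average over the $M$ neurons $j$ of an expert, and $[\cdot]$ is the average over the $E$ experts of a layer.

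Training processes tokens $s=1,\dots,m$, grouped into consecutive batches. A data point that is used twice counts as two tokens. We write $i\prec s$ if $i$ lies in a strictly earlier batch than $s$. Token $s$ has an input $x_s\in\R^d$, a loss $\mathcal L_s$, and a weight $\lambda_s\in[0,1]$. The weight is the reciprocal batch size for a training token and $0$ for a test token.

Expert $e=(\ell,k)$, with $0\le\ell<L$, has weights $u_j,v_j\in\R^N$, a router $r\in\R^N$ and a bias $b$. A subscript $s$ denotes the value used for token $s$, and $\pi_s\in\{0,1\}$ indicates whether the expert is active. Omitting the index $e$, set
\begin{equation}\label{eq:expert}
\begin{gathered}
a_{js}=u_{js}\cdot h_s^\ell,\qquad y_{js}=v_{js}\cdot g_s^{\ell+1},\qquad p_s=r_s\cdot h_s^\ell,\\
G_s=\pi_s\sigma(p_s),\qquad \cA_s=\{y_{js}\phi(a_{js})\},\\
F_s=G_s\{v_{js}\phi(a_{js})\},\qquad
H_s=G_s\{u_{js}\phi'(a_{js})y_{js}\}+\pi_s\sigma'(p_s)\cA_sr_s .
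\end{gathered}
\end{equation}
The forward and backward passes are
\begin{gather}
h_s^{\ell+1}=h_s^\ell+L^{-1}[F_s],\qquad g_s^\ell=g_s^{\ell+1}+L^{-1}[H_s],\label{eq:pass}\\
h_s^0=W_sx_s,\qquad g_s^L=w_s,\qquad f_s=w_s\cdot h_s^L,\qquad \Delta_s=-\lambda_s\mathcal L_s'(f_s).\label{eq:bdry}
\end{gather}

\noindent\textbf{Training.}\quad
No gradient flows through $\pi_s$. SGD and the load-balancing rule give
\begin{equation}\label{eq:sgd}
\begin{aligned}
u_{js}&=u_j^0+\eta_u\sum_{i\prec s}\Delta_iG_i\phi'(a_{ji})y_{ji}h_i^\ell,&
v_{js}&=v_j^0+\eta_v\sum_{i\prec s}\Delta_iG_i\phi(a_{ji})g_i^{\ell+1},\\
r_s&=\eta_r\sum_{i\prec s}\Delta_i\pi_i\sigma'(p_i)\cA_ih_i^\ell,&
b_s&=b^0-\eta_b\sum_{i\prec s}\lambda_i(\pi_i-\kappa),
\end{aligned}
\end{equation}
\begin{equation}\label{eq:emb}
W_s=W^0+\eta_W\sum_{i\prec s}\Delta_ig_i^0x_i^\top,\qquad w_s=w^0+\eta_w\sum_{i\prec s}\Delta_ih_i^L .
\end{equation}
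The base learning rates $\eta_\bullet\ge0$ do not depend on the shape. All initial entries are independent. Those of $u_j^0,v_j^0,b^0$ are $\cN(0,1)$, and those of $W^0,w^0$ are $\cN(0,1/N)$.

\subsection{Routing}

In each layer, token $s$ activates the $K=\kappa E$ experts with the largest scores
\[
q_s=\sigma(p_s)+b_s+\varsigma\zeta_s ,
\]
with ties broken by index. The $\zeta_s$ are standard Gaussians, independent across tokens and experts, and $\varsigma\ge0$ is fixed. The choice $\varsigma=0$ is the router of \cite{JBPH}, and $\varsigma>0$ is noisy top-$K$ gating. The choice $\kappa=1$ is soft routing.

We also consider \emph{stratified biases}. Cut $\R$ into $E$ intervals of equal Gaussian mass, and draw $b^0_{(\ell,k)}$ independently from $\cN(0,1)$ conditioned on the $k$th interval. Biases are i.i.d.\ unless we say otherwise.

\subsection{Assumptions}\label{sec:ass}

Define
\[
\delta_0=\frac1{\sqrt N}+\frac1{\sqrt E}+\frac1{\sqrt M}+\frac1L+\sqrt\alpha .
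\]
\begin{enumerate}
\item[(A1)] The functions $\phi,\sigma$ are $C^3$ with bounded derivatives of orders $1,2,3$. The gate $\sigma$ is bounded, and each $\mathcal L_s'$ is locally Lipschitz.
\item[(A2)] Either $\phi$ is bounded, or $N\delta_0^2\le C_0M$ for a fixed $C_0$.
\end{enumerate}
Thus $\tanh$ needs no shape condition. For GELU, (A2) holds when $M=\Omega(N)$, for the shape $E\asymp N$, $M\asymp L\asymp\sqrt N$ recommended in \cite{JBPH}, and for our shape $E\asymp M\asymp L\asymp\sqrt N$.

\section{Dynamical mean field theory}\label{sec:dmft}

Put $D=d+1$. An \emph{infinite layer} receives signals $h_s,g_s\in\R^D$ and $\Delta_s\in\R$. It applies \eqref{eq:expert} and \eqref{eq:sgd} with three changes.
\begin{enumerate}
\item The average $\{\cdot\}$ becomes expectation over $(u^0,v^0)\sim\cN(0,I_{2D})$.
\item The average $[\cdot]$ becomes expectation $[\cdot]_\infty$ over $(b^0,\zeta_1,\dots,\zeta_m)\sim\cN(0,I_{m+1})$.
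\item Top-$K$ becomes $\pi_s=\mathbf 1(q_s\ge\theta_s)$, with $\theta_s$ chosen so that $[\pi_s]_\infty=\kappa$.
\end{enumerate}
The limit model has such a layer at every depth $\tau\in[0,1]$:
\begin{equation}\label{eq:limit}
\partial_\tau h_s=[F_s]_\infty,\qquad -\partial_\tau g_s=[H_s]_\infty .
\end{equation}
Its boundary conditions are \eqref{eq:bdry} and \eqref{eq:emb}, starting from $(W^0,w^0)=I_D$. Lemma~\ref{lem:wp} shows that the solution exists and is unique. We call its outputs $f_s^\infty$. They depend on $\kappa$ and $\varsigma$, but not on the shape.

This is the discrete-time form of the DMFT of \cite{JBPH} at $\alpha_\star=0$. Indeed, the fields $u^0\cdot h_s$ and $v^0\cdot g_s$ are Gaussian with covariances $h_i\cdot h_s$ and $g_i\cdot g_s$. Integration by parts, as in \cite{CCM2}, turns the forward equation into
\[
\partial_\tau h_s=\sum_{i\prec s}\Big(\Big[G_s\Big\{\frac{\partial\phi(a_s)}{\partial(v^0\cdot g_i)}\Big\}\Big]_\infty+\eta_v\Delta_i\big[G_sG_i\{\phi(a_s)\phi(a_i)\}\big]_\infty\Big)g_i .
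\]
The two brackets are the response function and the mixture kernel of \cite{JBPH}. The backward equation is treated in the same way. A residual-stream neuron is $Z\cdot h_s(\tau)$ with $Z\sim\cN(0,I_D)$.

\section{Results and findings}

\subsection{Upper bounds}

\begin{theorem}\label{thm:main}
Fix the tokens, the learning rates, $\kappa\in(0,1]$, $\varsigma\ge0$ and $\beta>0$, and assume (A1) and (A2). There is a constant $C$, independent of $(N,E,M,L)$, such that with probability at least $1-P^{-\beta}$,
\[
\max_{s\le m}|f_s-f_s^\infty|\le(2+\log P)^C\,\eps,
\]
provided the right side is at most $1$. Here $\eps$ may be taken as follows.
\begin{enumerate}
\item[(a)] In all cases,\quad $\displaystyle\eps=\frac1{\sqrt N}+\frac1{\sqrt E}+\frac1{\sqrt M}+\frac1L+\sqrt\alpha$.
\item[(b)] If $\varsigma>0$ or $\kappa=1$,\quad $\displaystyle\eps=\frac1{\sqrt N}+\frac1E+\frac1M+\frac1L+\alpha$.
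\item[(c)] If $\varsigma=0$ and the biases are stratified,\quad $\displaystyle\eps=\frac1{\sqrt N}+\frac1E+\frac1{\sqrt M}+\frac1L+\sqrt\alpha$.
\end{enumerate}
\end{theorem}

We ignore logarithms in the following two consequences.

\medskip\noindent\textbf{Finding 1.}\quad
In case (b), the shape $E\asymp M\asymp L\asymp P^{1/5}$, $N\asymp P^{2/5}$ makes all five terms of order $P^{-1/5}$. Accuracy $\eps$ is thus reached with $\eps^{-1}$ experts per layer and $\eps^{-5}$ parameters, where \eqref{eq:old} asks for $\eps^{-2}$ and $\eps^{-6}$.

\medskip\noindent\textbf{Finding 2.}\quad
Suppose $M=\Omega(N)$, which is the regime of the parameterization in \cite{JBPH}, and let $\varsigma=0$. Then $\sqrt\alpha=O(1/E+1/L)$. Hence (a) proves \eqref{eq:old} in this regime. With stratified biases, (c) improves it to $N^{-1/2}+E^{-1}+L^{-1}$, for the same router and the same limit.

\subsection{Lower bounds}

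\begin{theorem}\label{thm:lower}
Let $\phi=2+\tanh$, let $\sigma$ be the logistic function, and let $d=1$. Take two tokens $1\prec2$ with $x_1=x_2=1$, $\lambda_1=1$ and $\mathcal L_1(f)=-f$. Learning rates not mentioned below are zero.
\begin{enumerate}
\item[(a)] Let $\eta_w=1$. For every $\varsigma\ge0$, $\kappa\in(0,1]$ and every shape,
\[
\max_s\big(\EE|f_s-f_s^\infty|^2\big)^{1/2}\ge\max\Big(\frac1{\sqrt N},\frac{\kappa^2\alpha}4\Big)\ge\frac{\kappa^2}4P^{-1/5}.
\]
Moreover $\max_s|f_s-f_s^\infty|\ge\kappa^2P^{-1/5}/8$ with probability at least $cP^{-5}$. So no bound of the form in Theorem~\ref{thm:main} has an exponent better than $1/5$.
\item[(b)] Let $\eta_v=\eta_r=1$, $\varsigma=0$, $\kappa\in(0,1)$ and $N=E=L=M^2$. Then $f_2^\infty-f_2\ge cM^{-1/2}$ with probability tending to one as $M\to\infty$, whereas the right side of \eqref{eq:old} is $O(1/M)$.
\end{enumerate}
\end{theorem}

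\subsection{Why the rate improves}

A layer deviates from the infinite layer by about $E^{-1/2}+M^{-1/2}$. We show that in case (b) the \emph{mean} deviation is only $1/E+1/M$, despite the hard selection (Appendices~\ref{app:expert} and~\ref{app:layer}). The centered part averages over depth to $(EL)^{-1/2}+(ML)^{-1/2}$, which is at most $1/E+1/M+1/L$.

The difficulty is that the hidden states still carry noise of size $\sqrt\alpha$. This noise depends on the weights and feeds a discontinuous router. We bound it in $2$-variation along depth (Appendix~\ref{app:hidden}). Using only this regularity, we then show that it moves the routing scores by the square of the hidden-state error on average (Appendix~\ref{app:output}). Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{Conclusions and future directions}

We have proved the joint mean-field limit of top-$K$ MoE training. For noisy or soft routing, its optimal exponent in the parameter count is $1/5$. Several questions remain open.
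\begin{enumerate}
\item Our constants grow quickly with the number of tokens. We do not treat gradient flow, Adam or attention.
\item For noiseless hard routing we obtain $\sqrt\alpha$ in place of $\alpha$. This costs nothing in (a) when $N\le ML$, but we do not know the sharp rate in general.
\item The lower bounds are worst-case statements. We do not show that $1/E$, $1/M$ and $1/L$ are each necessary in (b). The example in Theorem~\ref{thm:lower}(b) uses frozen biases and discrete time, so it does not decide \eqref{eq:old} for gradient flow with load balancing.
\end{enumerate}

\appendix

\section{Notation and tools}\label{app:tools}

\paragraph{Notation.}
Let $\Lambda=2+\log P$. Constants $C,c>0$ do not depend on the shape and contain no logarithm. An event holds \emph{w.h.p.}\ if its failure probability can be made at most $P^{-\beta}$, for any prescribed $\beta$, by enlarging the constants. We take union bounds over $P^C$ events without comment. We write $X\lesssim Y$ or $X=\Ot(Y)$ if $|X|\le\Lambda^CY$ w.h.p.

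By the proviso in Theorem~\ref{thm:main}, we may assume that $N,E,M,L$ and $1/\alpha$ exceed any fixed power of $\Lambda$.

For a set $S$ of experts, put
\[
\mu(S)=\frac{|S|}{EL},\qquad \int_SX=\frac1{EL}\sum_{e\in S}X_e ,
\]
and let $\Sigma_SX$ be the path $\ell\mapsto\int_{S\cap[0,\ell)}X$. An interval of layers is identified with its set of experts, and $S$ is omitted when it contains all experts. For an array indexed by neurons, $|\chi|_e=\{|\chi_j|^2\}^{1/2}$, the average being over expert $e$. For a path $z=(z^\ell)$, define
\[
\|z\|=\max_\ell|z^\ell|+\sup_{\ell_0<\ell_1<\cdots}\Big(\sum_n|z^{\ell_{n+1}}-z^{\ell_n}|^2\Big)^{1/2}.
\]
Then $\|\Sigma_SX\|\le2\int_S|X|$. We write $\|z\|_J$ for the norm of the restriction to the states entering or leaving the layers of an interval $J$. Inside an integral, $z$ is evaluated at the state read by the expert. This is $z^\ell$ in a forward pass and $z^{\ell+1}$ in a backward pass.

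\begin{lemma}[Chaining in depth]\label{lem:chain}
Suppose linear maps $T_e$ satisfy $\int_{S\cap I}|T_ex|^2\le(c_1\mu(S\cap I)+c_2)|x|^2$ for every interval $I$ and every vector $x$. Then every path satisfies $\int_S|T_ez|^2\le C(c_1\mu(S)+\Lambda^2c_2)\|z\|^2$.
\end{lemma}

\begin{proof}
Let $\|z\|=1$. Define a step function $z_{(n)}$ that holds its value until $z$ has moved more than $2^{-n/2}$ away from it, and is then reset to $z$. It has at most $2^n+1$ pieces, and $|z-z_{(n)}|\le2^{-n/2}$. With $n_*=\lceil\log_2L\rceil$, write
\[
z=z_{(0)}+\sum_{n=1}^{n_*}(z_{(n)}-z_{(n-1)})+(z-z_{(n_*)}).
\]
The $n$th term has at most $C2^n$ pieces and size at most $C2^{-n/2}$. This includes the last term, which has at most $L+1$ pieces. Applying the hypothesis on each piece bounds the integral for the $n$th term by $C(2^{-n}c_1\mu(S)+c_2)$. Now sum the square roots.
\end{proof}

\begin{lemma}[Initial weights]\label{lem:gauss}
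W.h.p., simultaneously for all sets $S$, vectors $x$, scalar arrays $\chi$ and paths $z$,
\begin{align}
\int_S|u^0\cdot x|_e^2&\le C(\mu(S)+\alpha)|x|^2,\label{eq:G1}\\
\|\Sigma_S\{\chi_ju_j^0\}\|^2&\le C(\mu(S)+\alpha)\int_S|\chi|_e^2,\label{eq:G2}\\
\int_S|u^0\cdot z|_e^2&\le C(\mu(S)+\Lambda^2\alpha)\|z\|^2.\label{eq:G3}
\end{align}
The same bounds hold for $v^0$.
\end{lemma}

\begin{proof}
An $n\times N$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt N+t$, except with probability $e^{-t^2/2}$ \cite{DS}. Take $n=t^2=|S|M$. There are at most $P^{|S|}$ sets of a given size and $M\ge\Lambda^2$, so a union bound gives \eqref{eq:G1}. By duality, the squared increment of $\Sigma_S\{\chi_ju_j^0\}$ over an interval $I$ is at most $C(\mu(S)+\alpha)\int_{S\cap I}|\chi|_e^2$. Summing over disjoint intervals gives \eqref{eq:G2}. Lemma~\ref{lem:chain} gives \eqref{eq:G3}.
\end{proof}

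Since these bounds are uniform, $S$, $\chi$ and $z$ may depend on the weights.

\begin{lemma}[Selection]\label{lem:select}
Let $\nu$ be a finite measure and let $q,q^*$ be measurable functions. Let $S$ be a set such that no point outside $S$ has a larger value of $q$ than a point of $S$. Let $S^*$ be the set where $q^*\ge\theta$. Then
\[
\nu(S\triangle S^*)\le2\nu(\theta\text{ lies between }q\text{ and }q^*)+|\nu(S)-\nu(S^*)|,
\]
where ``between'' includes the endpoints.
\end{lemma}

\begin{proof}
Let $S'$ be the set where $q\ge\theta$. One of $S,S'$ contains the other, so
$\nu(S\triangle S')=|\nu(S)-\nu(S')|\le|\nu(S)-\nu(S^*)|+\nu(S'\triangle S^*)$.
On $S'\triangle S^*$, the number $\theta$ lies between $q$ and $q^*$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Let $I_1,\dots,I_E$ be independent random compact intervals with $\sum_k\PP(x\in I_k)\le n$ for every $x\in\R$. W.h.p.\ no point lies in more than $C(n+\Lambda)$ of them.
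\end{lemma}

\begin{proof}
The largest multiplicity is attained at the left endpoint of some $I_k$. Condition on $I_k$, apply Chernoff's bound to the other intervals, and take a union bound over $k$.
\end{proof}

\section{A single expert}\label{app:expert}

Let $\Pi$ be the projection of $\R^N$ onto its first $D$ coordinates, and let $\Pi^\perp=I-\Pi$. Put $\omega_j=(\Pi u_j^0,\Pi v_j^0)$.

Fix a routing pattern $\pi\in\{0,1\}^m$, and feed an expert signals $(h_s,g_s,\Delta_s)$. Let $\xi_j=(u_j^0\cdot h_s,v_j^0\cdot g_s)_s$. Let $\Gamma$ be the list of all $\Delta_s$, $h_i\cdot h_s$, $g_i\cdot g_s$, $\Pi h_s$ and $\Pi g_s$. By \eqref{eq:sgd},
\begin{equation}\label{eq:fields}
\begin{aligned}
a_{js}&=u_j^0\cdot h_s+\eta_u\sum_{i\prec s}\Delta_iG_i\phi'(a_{ji})y_{ji}\,(h_i\cdot h_s),\\
y_{js}&=v_j^0\cdot g_s+\eta_v\sum_{i\prec s}\Delta_iG_i\phi(a_{ji})\,(g_i\cdot g_s).
\end{aligned}
\end{equation}
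Call a function \emph{tame} if it is $C^2$ and its derivatives of orders $0,1,2$ are polynomially bounded. By (A1), the quantities $a,y,\phi(a),\phi'(a)y$ are tame functions of $(\xi_j,\Gamma,G)$. They grow at most linearly in $\xi_j$ when $(\Gamma,G)$ is bounded. The gates $G$ are always bounded.

The \emph{statistics} of the expert are the coordinates of
\[
p_s,\quad G_s,\quad \cA_s,\quad \Pi r_s,\quad \widetilde F_s:=\sigma(p_s)\{\Pi v_{js}\,\phi(a_{js})\},\quad \Pi F_s=\pi_s\widetilde F_s,\quad \Pi H_s,
\]
and of the neuron averages occurring in them. Taken in the order of computation, each statistic has one of two forms.
\begin{itemize}
\item[(I)] It is a tame function of $\Gamma$ and earlier statistics.
\item[(II)] It is an average $\{\Phi(\omega_j,\xi_j,\Gamma,G)\}$ involving only gates already computed. Here $\Phi$ is tame, and grows at most quadratically in $(\omega_j,\xi_j)$ when $(\Gamma,G)$ is bounded.
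\end{itemize}

A \emph{reference expert} has the same initial weights, but is fed bounded deterministic signals with $\bar h_s,\bar g_s\in\R^D$. Its variables carry bars. Its fields $\bar\xi_j$ are linear in $\omega_j$, so for a fixed pattern its statistics depend only on $(\omega_j)_j$.

\begin{lemma}[Finite expert size]\label{lem:M}
For a fixed pattern, let $\bar O$ be a statistic of a reference expert, and let $O_\infty$ be its value when $\{\cdot\}$ is replaced by expectation. Then $\|\bar O-O_\infty\|_{L^n}\le Cn^CM^{-1/2}$ for $n\ge2$, and $|\EE\bar O-O_\infty|\le C/M$. In particular $\bar O-O_\infty\lesssim M^{-1/2}$.
\end{lemma}

\begin{proof}
We induct along the computation. Type (I) follows from Taylor's formula and H\"older's inequality. For type (II), write $\bar O=\{\Phi(\omega_j,\bar G)\}$ and expand:
\[
\bar O=\{\Phi(\omega_j,G_\infty)\}+\{\partial_G\Phi(\omega_j,G_\infty)\}\cdot(\bar G-G_\infty)+O\big(\{(1+|\omega_j|)^C\}\,|\bar G-G_\infty|^2\big).
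\]
The first two averages have i.i.d.\ terms. By the Marcinkiewicz--Zygmund inequality, they lie within $Cn^CM^{-1/2}$ of their means in $L^n$. This gives the moment bound. The mean of the first term is $O_\infty$. The mean of the second is $\EE\partial_G\Phi\cdot\EE(\bar G-G_\infty)+O(1/M)=O(1/M)$, by Cauchy--Schwarz. The mean of the third is $O(1/M)$. For the last claim, use Markov's inequality with $n=C\Lambda$.
\end{proof}

Fix a large constant $n_0$. By Gaussian tails, and Hoeffding's inequality after truncation, w.h.p.\ every expert satisfies
\begin{equation}\label{eq:omega}
\max_j|\omega_j|\le C\sqrt\Lambda,\qquad \{(1+|\omega_j|)^{n_0}\}\le C.
\end{equation}
Write $u'=u-u^0$ and $v'=v-v^0$. Under \eqref{eq:omega}, all reference statistics and the norms $|\bar a|_e,|\bar y|_e,|\bar u'|_e,|\bar v'|_e$ are at most $C$. Also $\max_j|\bar y_j|\lesssim1$.

Order the \emph{passes} as forward $1$, backward $1$, forward $2$, and so on.

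\begin{lemma}[Perturbing an expert]\label{lem:pert}
Assume \eqref{eq:omega}. Run an expert and its reference with the same pattern through an initial segment of passes. Suppose that
\[
\rho:=|\xi-\bar\xi|_e+\sum_s\big(|h_s-\bar h_s|+|g_s-\bar g_s|+|\Delta_s-\bar\Delta_s|\big)\le1,
\]
where only the signals used so far are included. Then, for all quantities computed so far,
\begin{equation}\label{eq:lip}
|a-\bar a|_e+|y-\bar y|_e+|u'-\bar u'|_e+|v'-\bar v'|_e+|r-\bar r|\lesssim\rho,
\end{equation}
and each statistic satisfies
\begin{equation}\label{eq:taylor}
O-\bar O=\{c_j\cdot(\xi_j-\bar\xi_j)\}+c_\Gamma\cdot(\Gamma-\bar\Gamma)+\Ot(\rho^2).
\end{equation}
The coefficients depend only on the pattern, the reference signals and $(\omega_j)_j$. They obey $|c_j|\le C(1+|\omega_j|)^C$ and $|c_\Gamma|\le C$.
\end{lemma}

\begin{proof}
Note that $|\Gamma-\bar\Gamma|\le C\rho$, so \eqref{eq:taylor} implies $O-\bar O\lesssim\rho$. We induct along the computation. Type (I) is Taylor's formula.

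For type (II), put $X_j=(\xi_j,\Gamma,G)$. We claim that
\[
|\Phi(\omega_j,X_j)-\Phi(\omega_j,\bar X_j)-\nabla_X\Phi(\omega_j,\bar X_j)\cdot(X_j-\bar X_j)|\lesssim|X_j-\bar X_j|^2 .
\]
Since $|\omega_j|+|\bar X_j|\lesssim1$, this follows from tameness when $|X_j-\bar X_j|\le1$, and from quadratic growth otherwise. Average over $j$, and substitute the expansion \eqref{eq:taylor} already known for $G-\bar G$. This gives \eqref{eq:taylor}. The new coefficients are built from derivatives at the reference point, so \eqref{eq:omega} gives their bounds.

For a tame function of linear growth, the same two cases give $|\Phi(X_j)-\Phi(\bar X_j)|\lesssim|X_j-\bar X_j|$. Applying this to $a,y,\phi(a),\phi'(a)y$ and using \eqref{eq:sgd} proves \eqref{eq:lip}.
\end{proof}

\section{A single layer}\label{app:layer}

Write the score as $q_s=\widetilde q_s+\varsigma\zeta_s$, where
\[
\widetilde q_s=b^0+\Psi_s,\qquad \Psi_s=\sigma(p_s)-\eta_b\sum_{i\prec s}\lambda_i(\pi_i-\kappa).
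\]
The shift $\Psi_s$ is bounded, and depends on the pattern only through $\pi_1,\dots,\pi_{s-1}$.

\begin{lemma}[The limit is well posed]\label{lem:wp}
The drifts $[F_s]_\infty$ and $[H_s]_\infty$ are well defined and locally Lipschitz in the signals. The system \eqref{eq:limit} has a unique solution, which is Lipschitz in $\tau$.
\end{lemma}

\begin{proof}
In an infinite layer, $\Psi_s$ takes at most $2^m$ deterministic values. Hence $q_s$ has a density bounded by $2^m$. So a threshold $\theta_s$ exists (take $-\infty$ if $\kappa=1$), and almost surely $\pi_s$ does not depend on which one is chosen.

For a fixed pattern, all statistics are locally Lipschitz in the signals. Consider two bounded signals at distance $t$, coupled through $(b^0,\zeta)$, with patterns $\pi,\pi'$. Lemma~\ref{lem:select} and the density bound give
\[
\PP(\pi_s\ne\pi'_s)\le2\sum_{i<s}\PP(\pi_i\ne\pi_i')+Ct .
\]
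Thus $\PP(\pi\ne\pi')\le Ct$, and the drifts are locally Lipschitz.

Given the earlier passes, each equation in \eqref{eq:limit} is an ODE whose drift grows at most linearly in the unknown. We solve these ODEs in order.
\end{proof}

A \emph{reference layer} consists of $E$ reference experts with a common signal, routed by top-$K$ applied to their own scores. These scores are almost surely distinct. Let $\bar\pi_k$ be the resulting pattern of expert $k$. Let $\mathbf O_k$ be the table of its statistics under all $2^m$ patterns. The tables are i.i.d.\ and independent of the biases and the gating noise.

A \emph{test function} $\psi(b^0,\pi,\mathbf O)$ is a measurable function that is tame in $\mathbf O$, uniformly in $(b^0,\pi)$. We write $[\psi]=E^{-1}\sum_k\psi(b_k^0,\bar\pi_k,\mathbf O_k)$, and $[\psi]_\infty$ for the expectation in the infinite layer with the same signal. The coordinates of $\Pi\bar F_s$ and $\Pi\bar H_s$ are test functions that do not depend on $b^0$.

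\begin{lemma}[Fluctuation and bias of a layer]\label{lem:layer}
Let $\gamma=E^{-1/2}+M^{-1/2}$. The following hold uniformly over bounded deterministic signals.
\begin{enumerate}
\item[(i)] $[\psi]-[\psi]_\infty\lesssim\gamma$. If $\varsigma=0$, the biases are stratified and $\psi$ does not depend on $b^0$, this holds with $E^{-1}+M^{-1/2}$ in place of $\gamma$.
\item[(ii)] If $\varsigma>0$ or $\kappa=1$, then $\EE[\psi]-[\psi]_\infty\lesssim\gamma^2$.
\item[(iii)] For either kind of biases, w.h.p.\ every interval of length $t$ contains at most $C(Et+\Lambda)$ of the scores $(\bar q_{ks})_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the rule of the infinite layer to $(b_k^0,\zeta_k)$. This gives patterns $\pi_k^*$ and scores $q_{ks}^*$ that are independent over $k$. If $\bar\pi_k$ and $\pi_k^*$ agree before $s$, then $\bar q_{ks}-q^*_{ks}\lesssim M^{-1/2}$ by Lemma~\ref{lem:M}. Lemma~\ref{lem:select} therefore gives
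\[
[\mathbf 1(\bar\pi_s\ne\pi_s^*)]\le2\sum_{i<s}[\mathbf 1(\bar\pi_i\ne\pi_i^*)]+2\big[\mathbf 1(|q_s^*-\theta_s|\le\Lambda^CM^{-1/2})\big]+\big|[\pi_s^*]-\kappa\big| .
\]
The last two terms are $\Ot(\gamma)$, by Hoeffding's inequality and the density bound. By induction, $[\mathbf 1(\bar\pi\ne\pi^*)]\lesssim\gamma$. So replacing $(\bar\pi_k,\mathbf O_k)$ by $(\pi_k^*,\mathbf O_\infty)$ changes $[\psi]$ by $\Ot(\gamma)$. One more use of Hoeffding's inequality gives the claim.

If $\varsigma=0$, the set of $b^0$ that produce a given $\pi^*$ is an intersection of half-lines. If also $\psi$ does not depend on $b^0$, every function to which we applied Hoeffding's inequality is a bounded step function of $b^0$ with $O(1)$ jumps. Under stratification, its average is within $O(1/E)$ of its Gaussian mean. This proves the second claim.

\smallskip
(ii) We prove the claim for test functions that depend on the pattern only through $\pi_1,\dots,\pi_s$, by induction on $s$. For $s=0$, it follows from Lemma~\ref{lem:M}, Taylor's formula and the independence of $b^0$ and $\mathbf O$. This also settles $\kappa=1$. So let $\kappa<1$ and $\varsigma>0$. It suffices to treat $\pi_s\psi$, where $\psi$ depends on the pattern only through $\pi_1,\dots,\pi_{s-1}$.

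Let $\Theta$ and $\Theta'$ be the $K$th and $(K+1)$st largest reference scores for token $s$. We first show that
\begin{equation}\label{eq:thr}
\Theta-\theta_s\lesssim\gamma,\qquad \Theta-\Theta'\lesssim1/E .
\end{equation}
Since $\Psi_s$ is bounded and $\zeta_s$ is independent of $\widetilde q_s$, the threshold $\theta_s$ is bounded and the density of $q_s^*$ is at least $c$ on $[\theta_s-1,\theta_s+1]$. By the proof of (i), all but $\Ot(\gamma E)$ of the $\bar q_{ks}$ are within $\Ot(\gamma)$ of $q^*_{ks}$. Apply Hoeffding's inequality to the number of $q_{ks}^*$ above each of $\theta_s\pm\Lambda^C\gamma$, with $C$ large. This gives the first bound.

For the second, note that w.h.p.\ half of the $\widetilde q_{ks}$ lie in a fixed compact set. Condition on all the $\widetilde q_{ks}$. A given subinterval of $[\theta_s-1,\theta_s+1]$ of length $C\Lambda/E$ then contains no score with probability at most $e^{-cC\Lambda}$. A union bound over a grid of such subintervals completes the proof of \eqref{eq:thr}.

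Let $\Theta_k\in\{\Theta,\Theta'\}$ be the $K$th largest score among the experts other than $k$. Expert $k$ is selected exactly when $\bar q_{ks}>\Theta_k$. The noise $\zeta_{ks}$ is independent of $(\Theta_k,\widetilde q_{ks},\psi_k)$. With $T(x)=\PP(\varsigma\zeta>x)$, we obtain the exact identity
\[
\EE[\pi_s\psi]=\frac1E\sum_k\EE\,\psi_kT(\Theta_k-\widetilde q_{ks}).
\]
Let $U$ be $\Theta-\theta_s$ truncated to $[-1,1]$. By \eqref{eq:thr} and Taylor's formula,
\[
\EE[\pi_s\psi]=\EE[\psi T(\theta_s-\widetilde q_s)]+\EE\big(U\,[\psi T'(\theta_s-\widetilde q_s)]\big)+\Ot(\gamma^2).
\]
Exceptional events are negligible here, because $\psi_k$ has bounded moments. Both brackets contain test functions that depend on the pattern only before $s$. Apply the induction hypothesis to the first and (i) to the second:
\begin{equation}\label{eq:bias}
\EE[\pi_s\psi]=[\pi_s\psi]_\infty+(\EE U)\,[\psi T'(\theta_s-\widetilde q_s)]_\infty+\Ot(\gamma^2).
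\end{equation}
Now take $\psi=1$. Exactly $K$ experts are selected, so $[\pi_s]=[\pi_s]_\infty=\kappa$. Also $|[T'(\theta_s-\widetilde q_s)]_\infty|\ge c$. Hence $\EE U\lesssim\gamma^2$. Substituting this in \eqref{eq:bias} completes the induction.

\smallskip
(iii) For a fixed pattern $\pi$, the numbers $b_k^0+\Psi_s(\pi,\mathbf O_k)+\varsigma\zeta_{ks}$ are independent, and their densities sum to at most $E$. Apply Lemma~\ref{lem:cover} to the intervals of length $1/E$ centered at them. It shows that any interval of length $1/E$ contains at most $C\Lambda$ of these numbers. Sum over the $2^m$ patterns, and cover a general interval by intervals of length $1/E$.
\end{proof}

\section{Error analysis for hidden states}\label{app:hidden}

\paragraph{Reduction.}
Let $Q$ be the $D\times D$ Gram matrix of the columns of $(W^0,w^0)$. Conditionally on these columns, rotate $\R^N$ so that $(W^0,w^0)$ becomes $Q^{1/2}$ padded with zero rows. The outputs are unchanged. The rotated $u^0,v^0$ are still i.i.d.\ standard Gaussian. By Bernstein's inequality, $Q^{1/2}-I_D\lesssim N^{-1/2}$.

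\paragraph{Reference networks.}
A \emph{reference signal} is a deterministic family of paths $\bar h_s,\bar g_s$ in $\R^D$, with size and total variation at most $C$. We require that it satisfy \eqref{eq:bdry} and \eqref{eq:emb} with $(\bar W^0,\bar w^0)=I_D$.

Feed layer $\ell$ the signal $(\bar h_s^\ell,\bar g_s^{\ell+1},\bar\Delta_s)_s$, keeping its actual initial weights, biases and gating noise. This gives $L$ independent reference layers. The \emph{defect} of a forward pass is the path
\[
\cD=\Sigma\,\Pi\bar F_s-(\bar h_s-\bar h_s^0).
\]
The defect of a backward pass is defined in the same way from $\bar H_s$ and $\bar g_s$, starting at $\ell=L$. Let $S_s$ be the set of experts with $\pi_s\ne\bar\pi_s$.

\begin{proposition}[Stability]\label{prop:stab}
Assume (A1), with either kind of biases. Let
\[
N^{-1/2}+E^{-1}+M^{-1}+L^{-1}+\sqrt\alpha\le\delta\le\Lambda^{-C_1},
\]
where $C_1$ is large enough. Suppose that $\phi$ is bounded or $N\delta^2\le C_0M$. Suppose that $\|\cD\|\lesssim\delta$ for an initial segment of passes. Then, for these passes,
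\[
\|h_s-\bar h_s\|,\quad\|g_s-\bar g_s\|,\quad\mu(S_s),\quad|f_s-\bar f_s|\quad\lesssim\ \delta .
\]
\end{proposition}

\begin{proof}
We induct over passes. Let $z$ be $h_s-\bar h_s$ or $g_s-\bar g_s$, according to the current pass. By the induction hypothesis, \eqref{eq:bdry} and \eqref{eq:emb}, the earlier $f_i,\Delta_i$ and the current $W_s,w_s$ are within $\Ot(\delta)$ of their reference values. So $z$ starts at size $\Ot(\delta)$, and all earlier signals are bounded by $C$.

Let $J$ be an interval of layers with $\mu(J)\le c_0$, where $c_0$ is a small constant chosen in Step 5. We may assume $\Lambda^2\alpha\le c_0$.

\medskip\noindent\emph{Step 1: few experts are bad.}
Let $Y_e$ be the sum, over the earlier passes, of $|u^0\cdot(h_i-\bar h_i)|_e$ or $|v^0\cdot(g_i-\bar g_i)|_e$. By \eqref{eq:G3},
\begin{equation}\label{eq:Y}
\int_SY^2\le\Lambda^{C_2}(\mu(S)+\alpha)\delta^2\qquad\text{for all }S.
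\end{equation}
Take for $S$ the set where $Y_e^2>2\Lambda^{C_2}\delta^2$. Then \eqref{eq:Y} gives $\mu(S)\le\alpha$. Let $B$ be the union of this set with the sets $S_i$ of the earlier forward passes. Thus $\mu(B)\lesssim\delta$.

Experts outside $B$ are called \emph{good}. For them, Lemma~\ref{lem:pert} applies to the earlier passes with $\rho\lesssim\delta$. In particular $|u'|_e$, $|v'|_e$, $|r|$ and the earlier $|a|_e,|y|_e$ are at most $C$.

\medskip\noindent\emph{Step 2: a small set contributes little.}
We claim that for every $S\subset J$,
\begin{equation}\label{eq:small}
\|\Sigma_S(F_s-\bar F_s)\|\lesssim(\mu(S)+\alpha)(1+\|z\|_J)
\end{equation}
in a forward pass, and that the same holds for $H_s$ in a backward pass.

By \eqref{eq:fields} and \eqref{eq:sgd}, the norms $|u'|_e,|v'|_e$ and the earlier $|a|_e,|y|_e$ are at most $C(1+Y_e)$, whatever the pattern. In a forward pass,
\[
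|\phi(a_s)|_e\le C\big(1+|u^0\cdot h_s|_e+(1+Y_e)|h_s|\big).
\]
So \eqref{eq:G3} and \eqref{eq:Y} give $\int_S|\phi(a_s)|_e^2\lesssim(\mu(S)+\alpha)(1+\|z\|_J)^2$. Split $v=v^0+v'$ in $F_s$. Use \eqref{eq:G2} for the first part, and Cauchy--Schwarz with \eqref{eq:Y} for the second. This bounds $\Sigma_SF_s$.

In a backward pass, $\int_S|y_s|_e^2$ obeys the same bound, and the first term of $H_s$ is handled in the same way. For the router term, we use that $|\phi(a_i)|_e\lesssim1$ for every expert and every earlier forward pass. This is clear if $\phi$ is bounded. Otherwise \eqref{eq:G1} for a single expert gives $Y_e^2\lesssim(1+N/M)\delta^2\le C$. Therefore
\[
|\cA_s|\,|r_s|\le C|\phi(a_s)|_e|y_s|_e\sum_{i\prec s}|\phi(a_i)|_e|y_i|_e\lesssim(1+Y_e)|y_s|_e ,
\]
and Cauchy--Schwarz applies again. The reference terms obey the same estimates with $Y=0$ and $z=0$. This proves \eqref{eq:small}.

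\medskip\noindent\emph{Step 3: good experts.}
We drop the index $s$. In a forward pass, put $\chi_j=\pi\big(\sigma(p)\phi(a_j)-\sigma(\bar p)\phi(\bar a_j)\big)$. Then
\begin{equation}\label{eq:split}
F-\bar F=(\pi-\bar\pi)\sigma(\bar p)\{\bar v\phi(\bar a)\}+\{v^0\chi\}+R,\qquad
R=\{v'\chi\}+\pi\sigma(\bar p)\{(v'-\bar v')\phi(\bar a)\}.
\end{equation}
We have $a-\bar a=u\cdot z+(u'-\bar u')\cdot\bar h$ and $p-\bar p=r\cdot z+(r-\bar r)\cdot\bar h$. Hence a good expert satisfies
\begin{equation}\label{eq:good}
|\chi|_e+|R|\le C\big(|u^0\cdot z|_e+|v^0\cdot z|_e+|z|\big)+\Ot(\delta).
\end{equation}

In a backward pass, a good expert has $\pi=\bar\pi$. Put $\chi_j=G\phi'(a_j)y_j-\bar G\phi'(\bar a_j)\bar y_j$. Then
\[
H-\bar H=\{u^0\chi\}+R,\qquad
R=\{u'\chi\}+\bar G\{(u'-\bar u')\phi'(\bar a)\bar y\}+\pi\big(\sigma'(p)\cA r-\sigma'(\bar p)\bar\cA\bar r\big).
\]
Here $|a-\bar a|_e+|p-\bar p|\lesssim\delta$ and $\max_j|\bar y_j|\lesssim1$. Thus $|\chi|_e+|\cA-\bar\cA|\le C|y-\bar y|_e+\Ot(\delta)$. Since $y-\bar y=v\cdot z+(v'-\bar v')\cdot\bar g$, the bound \eqref{eq:good} holds again.

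By \eqref{eq:G3}, the square of \eqref{eq:good} has integral at most $Cc_0\|z\|_J^2+\Ot(\delta^2)$ over $J\setminus B$. By \eqref{eq:G2} and Cauchy--Schwarz, the terms $\{v^0\chi\}+R$, or $\{u^0\chi\}+R$, therefore sum over $J\setminus B$ to a path of norm at most $Cc_0\|z\|_J+\Ot(\delta)$.

\medskip\noindent\emph{Step 4: routing switches.}
In a forward pass, a good expert has the same bias as its reference. So $|q-\bar q|\le C|z^\ell|+\Ot(\delta)$. Apply Lemma~\ref{lem:select} to layer $\ell$, with $\theta$ the $K$th largest reference score, and then Lemma~\ref{lem:layer}(iii). This gives
\begin{equation}\label{eq:switch}
[\mathbf 1_{S_s}]\le2[\mathbf 1_B]+C|z^\ell|+\Ot(\delta).
\end{equation}
Hence $\mu(S_s\cap J)\le Cc_0\|z\|_J+\Ot(\delta)$. The first term of \eqref{eq:split} is supported on $S_s$. By \eqref{eq:G2}, its sum over $J\setminus B$ has norm at most $C(\mu(S_s\cap J)+\alpha)$.

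\medskip\noindent\emph{Step 5: closing the estimate.}
In a forward pass,
\begin{equation}\label{eq:z}
z-z^0=\Sigma(F-\bar F)+\Sigma\,\Pi^\perp\bar F+\cD ,
\end{equation}
and the backward identity is analogous. We have $\Pi^\perp\bar F=\bar G\{\phi(\bar a_j)\Pi^\perp v_j^0\}$ and $\Pi^\perp\bar H=\bar G\{\phi'(\bar a_j)\bar y_j\Pi^\perp u_j^0\}$.

Condition on all of $(\omega,b^0,\zeta)$. The increment of the middle term of \eqref{eq:z} over an interval $I$ is then a centered Gaussian vector, with variance at most $C\mu(I)/(EML)$ per coordinate. Its squared length is $\Ot(\alpha\mu(I))$, for all $I$ simultaneously. So the middle term has norm $\Ot(\sqrt\alpha)$.

Combining this with Step 2 for $S=B\cap J$ and with Steps 3 and 4, we get
\[
\|z\|_J\le|z^{\mathrm{start}}|+\big(Cc_0+\Ot(\delta)\big)\|z\|_J+\Ot(\delta),
\]
where $z^{\mathrm{start}}$ is the value at which the pass enters $J$. The constant $C$ does not depend on $c_0$. Choose $c_0$, and then $C_1$, so that the coefficient of $\|z\|_J$ is at most $1/2$. The layers split into $O(1)$ intervals of measure at most $c_0$. Iterating over them gives $\|z\|\lesssim\delta$. Then \eqref{eq:switch} gives $\mu(S_s)\lesssim\delta$, and \eqref{eq:bdry} gives the bound on $f_s$.
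\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Take as reference signal the solution of \eqref{eq:limit} at $\tau=\ell/L$, so that $\bar f_s=f_s^\infty$. Let $Z_\ell=[\Pi\bar F_s]-[F_s]_\infty$, where both terms are evaluated at the signal of layer $\ell$. By Lemma~\ref{lem:wp}, each layer has discretization error $O(L^{-2})$. Hence
\begin{equation}\label{eq:defect}
\cD^{\ell+1}-\cD^\ell=L^{-1}Z_\ell+O(L^{-2}),
\end{equation}
and likewise for backward passes. Lemma~\ref{lem:layer}(i) bounds $Z_\ell$, so $\|\cD\|\lesssim\eps$ in both cases. Apply Proposition~\ref{prop:stab} with $\delta=\eps\le\delta_0$.
\end{proof}

\section{Error analysis for outputs}\label{app:output}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Keep the same reference signal. By Proposition~\ref{prop:stab}, the error path of every pass has $\|z\|\lesssim\delta_0$. By Cauchy--Schwarz, $\delta_0^2\le5\eps$. We prove by induction over passes that
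\begin{equation}\label{eq:fine}
\max_\ell|\Pi z^\ell|\lesssim\eps,\qquad\mu(S_s)\lesssim\eps .
\end{equation}
Observe that
\[
f_s-\bar f_s=(\Pi w_s\cdot\Pi h_s^L-\bar w_s\cdot\bar h_s^L)+\Pi^\perp w_s\cdot\Pi^\perp h_s^L,
\]
and that the last term is $\Ot(\delta_0^2)$. So, by \eqref{eq:bdry} and \eqref{eq:emb}, the bound \eqref{eq:fine} gives errors $\Ot(\eps)$ in $\Pi W$, $\Pi w$, $f$ and $\Delta$, successively in the tokens. In particular \eqref{eq:fine} implies the theorem, and in the current pass $\Pi z$ starts at size $\Ot(\eps)$.

\medskip\noindent\emph{Step 1: the defect.}
The $Z_\ell$ in \eqref{eq:defect} are independent and have bounded moments. By Lemma~\ref{lem:layer}, $Z_\ell\lesssim\gamma$ and $\EE Z_\ell\lesssim\gamma^2$. Hoeffding's inequality after truncation gives
\[
\max_\ell|\cD^\ell|\lesssim\gamma^2+\gamma L^{-1/2}+L^{-1}\le C\eps .
\]

\noindent\emph{Step 2: bad experts.}
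Now let $Y_e$ be summed over all passes, so that $\int Y^2\lesssim\delta_0^2$ by \eqref{eq:G3}. Let $B$ consist of the experts with $Y_e>1/2$ and the sets $S_i$ of the earlier forward passes. By Chebyshev's inequality and the induction hypothesis, $\mu(B)\lesssim\eps$. By \eqref{eq:small}, the set $B$ contributes $\Ot(\eps)$ to \eqref{eq:z}.

\medskip\noindent\emph{Step 3: the orthogonal error acts at second order.}
In a forward pass, let $O$ be $p_s$ or a coordinate of $\widetilde F_s$. Neither depends on $\pi_s$. In a backward pass, let $O$ be a coordinate of $\Pi H_s$. We claim that for $e\notin B$,
\begin{equation}\label{eq:second}
|O-\bar O|\le C|\Pi z|+R_e,\qquad\text{where }R_e\ge0\text{ and }\int R\lesssim\eps .
\end{equation}
Apply \eqref{eq:taylor} with the pattern $\bar\pi_e$ and with $\rho\le Y_e+\Ot(\delta_0)\le1$. The remainder has integral $\Ot(\eps)$. Splitting each inner product in $\Gamma$ along $\Pi$ and $\Pi^\perp$ gives $|\Gamma-\bar\Gamma|\le C|\Pi z|+\Ot(\eps)$.

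It remains to treat $\{c_j\cdot(\xi_j-\bar\xi_j)\}$. This is a sum of $O(1)$ terms of the following form, or of the same form with $v^0$:
\[
\{c_j\,u_j^0\cdot\hat z\}=\{c_j\Pi u_j^0\}\cdot\Pi\hat z+n_e\cdot\hat z,\qquad n_e=\{c_j\Pi^\perp u_j^0\}.
\]
Here $c_j$ is now a scalar, and $\hat z$ is the error path of the current pass or an earlier one. By \eqref{eq:omega}, the first term is at most $C|\Pi\hat z|$.

For the second term, condition on all of $(\omega,b^0,\zeta)$. This fixes the reference patterns, and hence the coefficients $c_j$ of every expert. The $n_e$ are then independent isotropic Gaussian vectors in the range of $\Pi^\perp$, with variance at most $C/M$ per coordinate. By the operator norm bound quoted in Lemma~\ref{lem:gauss}, w.h.p.\ for all intervals $I$ and all $x$,
\[
\int_I(n_e\cdot x)^2\le C\,\frac{EL\mu(I)+N+\Lambda}{EML}\,|x|^2\le C\Big(\frac{\mu(I)}M+\alpha\Big)|x|^2 .
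\]
Lemma~\ref{lem:chain} applies to $\hat z$, although $\hat z$ depends on the $n_e$. It gives
\[
\int(n_e\cdot\hat z)^2\lesssim(M^{-1}+\alpha)\,\delta_0^2\le5\eps^2 .
\]
Hence $\int|n_e\cdot\hat z|\lesssim\eps$, which proves \eqref{eq:second}.

\medskip\noindent\emph{Step 4: routing switches.}
There are none if $\kappa=1$, so let $\varsigma>0$. In a forward pass, fix a layer $\ell$, and condition on all randomness except its gating noises $(\zeta_{ks})_k$ for the current token. This fixes the noiseless scores $\widetilde q_{ks}$ in both the network and the reference layer.

The intervals between $q_{ks}$ and $\bar q_{ks}$ then have fixed lengths and are shifted by independent Gaussians. Each contains a given point with probability at most $C\min(1,|q_{ks}-\bar q_{ks}|)$. Outside $B$ the biases agree, so $|q_s-\bar q_s|\le C|p_s-\bar p_s|$. Lemmas~\ref{lem:select} and~\ref{lem:cover}, followed by \eqref{eq:second}, give
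\begin{equation}\label{eq:switch2}
[\mathbf 1_{S_s}]\le C\big[\min(1,|q_s-\bar q_s|)\big]+\frac{C\Lambda}E\le C\Big(|\Pi z^\ell|+[R]+[\mathbf 1_B]+\frac\Lambda E\Big).
\end{equation}

\noindent\emph{Step 5: conclusion.}
In a forward pass, $\Pi F_s=\pi_s\widetilde F_s$, and the reference value of $\widetilde F_s$ is at most $C$. So outside $B$,
\[
|\Pi(F_s-\bar F_s)|\le C\big(|\Pi z|+R_e+\mathbf 1_{S_s}(e)\big),
\]
where $R$ is summed over the finitely many choices of $O$. Project \eqref{eq:z} by $\Pi$, and use Steps 1 and 2 and \eqref{eq:switch2}:
\[
|\Pi z^\ell|\le\Ot(\eps)+\frac CL\sum_{\ell'<\ell}|\Pi z^{\ell'}| .
\]
The constant $C$ contains no logarithm, so Gr\"onwall's inequality gives $\max_\ell|\Pi z^\ell|\lesssim\eps$. Averaging \eqref{eq:switch2} over the layers gives $\mu(S_s)\lesssim\eps$. A backward pass is treated in the same way, with the layers reversed and no switching term. This proves \eqref{eq:fine}.
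\end{proof}

\section{Lower bounds}\label{app:lower}

Here $D=2$, $\Delta_1=1$, $1\le\phi\le3$, $\sigma(0)=1/2$ and $\sigma'(0)=1/4$. In the limit model, $W^0=\be_1$ and $w^0=\be_2$. Since $v^0$ is centered, $h_1\equiv\be_1$ and $g_1\equiv\be_2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Only the readout is trained. So $f_1^\infty=0$ and $f_2^\infty=1$, while
\[
f_1=w^0\cdot h_1^L,\qquad f_2=(w^0+h_1^L)\cdot h_2^L .
\]
We use the original coordinates, in which $w^0$ is independent of both forward passes. These passes are martingales in $\ell$, and $\EE|h^0_s|^2=1$. Hence $\EE f_1^2=\EE|h_1^L|^2/N\ge1/N$.

Given the biases, $\pi_1$ and $\pi_2$ are independent with the same law. So $\EE[\pi_1\pi_2]\ge\kappa^2$ by Jensen's inequality. Integrating out the weights $v^0$ of layer $\ell$ gives
\[
\EE\big(h_1^{\ell+1}\cdot h_2^{\ell+1}-h_1^\ell\cdot h_2^\ell\big)=\frac{\alpha}{4L}\,\EE\big[\pi_1\pi_2\{\phi(a_{j1})\phi(a_{j2})\}\big]\ge\frac{\kappa^2\alpha}{4L}.
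\]
Therefore $\EE f_2-1\ge\kappa^2\alpha/4$. Since $\alpha=N^2/P$, we have $\max(N^{-1/2},\alpha)\ge(N^{-1/2})^{4/5}\alpha^{1/5}=P^{-1/5}$.

Finally, $|h_s^L|\le|h_s^0|+3\int\{|v_j^0|\}$, so $\EE|f_s-f_s^\infty|^4\le CN^4\le CP^4$. The Paley--Zygmund inequality, applied to $|f_s-f_s^\infty|^2$, gives the probability bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $V$ solve
\[
V'=\tfrac14\,\EE\,\phi(Z_1)\phi(Z_1+VZ_2),\qquad V(0)=0,
\]
where $Z_1,Z_2$ are independent standard Gaussians. Then $1/4\le V'\le9/4$, and $V'$ is Lipschitz. In the limit model $\cA_1=0$, so the router stays at zero and $\pi_2=\pi_1$. Hence $h_2(\tau)=\be_1+V(\kappa\tau)\be_2$ and $f_2^\infty=V(\kappa)$.

Consider a reference layer with $\bar h_1=\be_1$, $\bar g_1=\be_2$ and any bounded $\bar h_2\in\be_1+\R\be_2$. Its scores are
\[
\bar q_1=b^0+\sigma(0),\qquad \bar q_2=b^0+\sigma(\bar\pi_1\bar\cA/4),\qquad \bar\cA=\{(v_j^0\cdot\be_2)\,\phi(u_j^0\cdot\be_1)\}.
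\]
So the number $\kappa'=\EE[\bar\pi_1\bar\pi_2]$ does not depend on $\bar h_2$.

\medskip\noindent\emph{Step 1: $\kappa-\kappa'\ge cM^{-1/2}$.}
Given $u^0$, the variable $\bar\cA$ is centered Gaussian with variance at least $1/M$. So $\bar\cA\le-M^{-1/2}$ with probability at least $0.15$, independently of the biases. If this happens for an active expert, its score drops by at least $M^{-1/2}/20$.

Let $n=\lfloor c_1EM^{-1/2}\rfloor$. The Gaussian density is positive at the $(1-\kappa)$-quantile, and empirical quantiles fluctuate on the scale $E^{-1/2}=1/M$. So, for small $c_1$ and large $M$, with probability at least $1/2$ the biases of ranks $K-n+1,\dots,K+n$ span less than $M^{-1/2}/20$.

On this event, let $S$ be the set of experts of ranks $K-n+1,\dots,K$ that have $\bar\cA\le-M^{-1/2}$. For token $2$, each of them scores below all the experts of ranks $K+1,\dots,K+n$. Either no member of $S$ is selected again, or all these $n$ inactive experts are selected. In both cases at least $|S|$ active experts are dropped. Hence $\kappa-\kappa'\ge0.075\,n/E$.

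\medskip\noindent\emph{Step 2: $f_2=V(\kappa')+\Ot(1/M)$.}
Use the reference signal
\[
\bar h_1^\ell=\be_1,\qquad \bar g_1^\ell=\bar g_2^\ell=\be_2,\qquad \bar h_2^\ell=\be_1+V(\kappa'\ell/L)\be_2 .
\]
We bound the defects of the first three passes. For token $1$, both drifts have mean zero, by the symmetry of $v^0$.

For token $2$, write $\Pi\bar F_2=\bar\pi_2O(\bar\pi_1)$, where $O(\pi_1)$ is the statistic $\widetilde F_2$. Its value at infinite expert size is $O_\infty(\pi_1)=\pi_1V'(\kappa'\ell/L)\be_2$. Put $X=O(\bar\pi_1)-O_\infty(\bar\pi_1)$. Since $\bar\pi_1$ depends only on the biases, Lemma~\ref{lem:M} gives $\EE\bar\pi_1X=O(1/M)$ and $X\lesssim M^{-1/2}$. Lemma~\ref{lem:layer}(i), with $\psi=\mathbf 1(\pi_1\ne\pi_2)$, gives $\PP(\bar\pi_1\ne\bar\pi_2)\lesssim M^{-1/2}$. Therefore $\EE\bar\pi_2X\lesssim1/M$, and
\[
\EE[\Pi\bar F_2]=\kappa'V'(\kappa'\ell/L)\be_2+\Ot(1/M).
\]
So $\|\EE\cD\|\lesssim1/M$ for all three passes.

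The layer averages are independent and of size $\Ot(1)$. By Hoeffding's inequality after truncation, the increment of $\cD-\EE\cD$ over every interval $I$ is $\Ot(\sqrt{\mu(I)/L})$. Thus $\|\cD-\EE\cD\|\lesssim L^{-1/2}=1/M$. Proposition~\ref{prop:stab} with $\delta=5/M$ now proves Step 2.

Combining the two steps, we get
\[
f_2^\infty-f_2\ge\tfrac14(\kappa-\kappa')-\Ot(1/M)\ge cM^{-1/2}
\]
for large $M$.
\end{proof}

\end{document}
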